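\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Fisher--Rao distances between minimum-phase signals in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Fisher--Rao distance $d$ on the manifold of real, discrete-time, minimum-phase signals observed in additive Gaussian noise. The noise spectrum is known and lies between two positive constants. The two signals being compared have a positive first sample and a finite root-mean-square group delay. Their duration is not restricted, nor is that of the signals along the paths joining them. We introduce a closed-form expression $D$, which combines the magnitude spectra with the difference of the unwrapped phases, clipped at $\pi$. Two cases are examined. (1) When the observation band omits an interval of frequencies, $d=D$. (2) When all frequencies are observed, $D\le d\le C\sqrt{\log(\kappa\tau)}\,D$, where $\tau\ge2$ bounds the two group delays, $\kappa$ is the dynamic range of the noise spectrum and $C$ is an absolute constant. In white noise, we prove that the order $\sqrt{\log\tau}$ is attained. By contrast, the Mahalanobis distance can underestimate $d$ by more than any power of $\tau$. The upper bound in case (2) comes from an explicit path, obtained by solving one linear equation involving a Hankel operator.
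\end{abstract}

\noindent\textbf{Keywords:} Fisher--Rao distance, Minimum-phase signal, Unwrapped phase, Group delay, Hankel operator

\section{Introduction}\label{sec1}

A deterministic signal observed in noise defines a probability distribution, and a family of signals defines a statistical manifold. The Fisher--Rao distance on this manifold is the infimum of the lengths of the paths joining two signals within the family \cite{amari}. In Gaussian noise, and without any constraint, it is the Mahalanobis distance. Prior knowledge of the signal restricts the available paths and can only increase the distance.

Florin \cite{florin} developed this approach for finite-energy signals. He derived the geodesic equations for models in which magnitude and phase have separate parameters, and solved them when the magnitude spectrum is known up to an attenuation. He left open the constraints that couple magnitude and phase, naming the minimum-phase constraint in particular. Under this constraint the phase is the Hilbert transform of the log-magnitude, so a change of magnitude at one frequency changes the phase at all the others.

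Minimum-phase filters are familiar in information geometry as generators of stationary processes \cite{amari,choi}. Intrinsic distances between the corresponding power spectra are studied in \cite{georgiou,baggio,yang}. In that setting the filter determines the covariance of the observations, and the scalar Gaussian Fisher metric is flat in the log-spectrum. Here the signal determines the mean, and the geometry is different. The Hellinger distance \cite{ferrante} compares the magnitudes only. The quantitative theory of spectral factorisation \cite{ess} estimates the norm of the difference of two minimum-phase signals. Nicolau and Su\'arez \cite{nicolau} study the existence of paths in classes of bounded analytic functions related to inner functions. Known closed forms and general bounding techniques for Fisher--Rao distances are reviewed in \cite{miyamoto,nielsen}. We are not aware of an earlier determination of the length distance between minimum-phase signals in additive noise.

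In this work, we show that this distance is governed by the expression
\begin{equation}\label{eqD}
D=\sqrt{\int_{\B}\frac{\rho_1^2+\rho_2^2-2\rho_1\rho_2\cos\big(\min(|\breve\psi_2-\breve\psi_1|,\pi)\big)}{\gamma_0}\,d\nu}.
\end{equation}
Here $\rho_1,\rho_2$ are the magnitude spectra, $\breve\psi_1,\breve\psi_2$ are the unwrapped phases, $\gamma_0$ is the noise spectrum and $\B$ is the observation band. We consider real signals with a positive first sample and a finite root-mean-square group delay, and we assume that $\gamma_0$ is bounded above and below. The distance then equals $D$ if $\B$ omits an interval (Theorem \ref{thBand}). If all frequencies are observed in white noise, and the group delays are at most $\tau\ge2$ samples, the worst-case ratio of the distance to $D$ has exactly the order $\sqrt{\log\tau}$ (Theorems \ref{thUpper} and \ref{thSharp}). The last two theorems are the main results.

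Section \ref{sec2} introduces the notation and the classical tools. Section \ref{sec3} describes the signal model. Section \ref{sec4} proves the exact formula and the upper bound. Section \ref{sec5} addresses the sharpness of this bound, treats two particular classes of signals and compares the distance with the Mahalanobis distance. The longer derivations are given in the appendices.

\section{How to bound the Fisher--Rao distance}\label{sec2}

\subsection{Notational conventions}

A causal finite-energy signal $(s_k)_{k\ge0}$ is identified with the function $s(z)=\sum_k s_kz^k$ of the Hardy space $H^2$ of the unit disc. Its spectrum is its boundary value on the unit circle $\T$, at $z=e^{-2\pi\imath\nu}$, with $\nu$ taken modulo $1$. The norm of $L^2(d\nu)$ is $\|\cdot\|_2$, the orthogonal projection onto $H^2$ is $\Pi_+$, and $\Pi_-=I-\Pi_+$.

A function is called \emph{symmetric} if $F(\bar z)=\overline{F(z)}$, that is, if its Fourier coefficients are real. We write $a_\pm=\max(\pm a,0)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

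\subsection{Methodology}

Let $w\ge0$ be a bounded even weight on $\T$, and let $\|v\|_w^2=\int|v|^2w\,d\nu$. A \emph{path} in a set $\M\subset H^2$ is an absolutely continuous map $\varsigma\mapsto s_\varsigma$ from $[0,1]$ to $H^2$ with values in $\M$. The associated distance is
\begin{equation}\label{eqd}
d(f,g)=\inf\left\{\int_0^1\Big\|\frac{ds_\varsigma}{d\varsigma}\Big\|_w\,d\varsigma\ :\ (s_\varsigma)\text{ is a path in }\M\text{ from }f\text{ to }g\right\}.
\end{equation}
Among the real signals with $n$ samples, those without zeros in the closed disc form an open set. The geodesic equations on this set give only straight lines, and the distance depends on the way paths go round its boundary. We therefore work directly with \eqref{eqd}.

\subsection{Classical results}

We use the following facts. The first three can be found in \cite{garnett}.
\begin{itemize}
\item An outer function is determined, up to a constant of modulus one, by its boundary modulus. This modulus can be any non-negative function with an integrable logarithm. A product of two $H^2$ functions is outer if and only if both factors are outer. An analytic function with positive real part is outer.
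\item (Smirnov.) If the quotient of an $H^2$ function by an outer function is bounded on $\T$, then it belongs to $H^\infty$.
\item (Kolmogorov.) If $F\in H^\infty$ and $F(0)$ is real, then $\int|F|^{1/2}d\nu\le C(\int|\Re F|\,d\nu)^{1/2}$.
\item (Jackson.) A real even function on $\T$ with Lipschitz constant $B$ is uniformly within $CB/n$ of a real even trigonometric polynomial of degree at most $n$.
\end{itemize}

\section{Signal modelling}\label{sec3}

\subsection{Observation of a finite-energy signal}

A real signal is observed in centred stationary Gaussian noise with a known spectral density $\gamma_0$. We assume that
\[
0<\inf\gamma_0\le\sup\gamma_0<\infty,\qquad\text{and we set}\qquad\kappa=\sup\gamma_0/\inf\gamma_0 .
\]
The observation band $\B$ is either $\T$ or a finite union of closed arcs of positive length, and it is invariant under $\nu\mapsto-\nu$.

For a finite record, the Fisher metric is $\sum_\nu 2|ds(\nu)|^2/\gamma_0(\nu)$, summed over the observed positive frequencies \cite{florin}. For an unlimited record it becomes $\int_\B|ds|^2/\gamma_0\,d\nu$. The Fisher--Rao distance is therefore \eqref{eqd}, with $w=1/\gamma_0$ on $\B$ and $w=0$ elsewhere. The Mahalanobis distance is $\|f-g\|_w$. By \emph{full-band white noise} we mean $w=1$.

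\subsection{The minimum-phase signals and the manifold $\M$}

From now on, $\M$ is the set of real minimum-phase signals with a positive first sample:
\[
\M=\{s\in H^2:\ s\text{ is symmetric and outer, and }s(0)>0\}.
\]
For $s\in\M$, let $\log s=\sum_kc_kz^k$ be the branch of the logarithm that is real at $0$. Its boundary value is $\log\rho+\imath\breve\psi$, which defines the magnitude $\rho$ and the unwrapped phase $\breve\psi$. The root-mean-square group delay, in samples, is
\[
\tau(s)=\Big\|\frac1{2\pi}\frac{d\breve\psi}{d\nu}\Big\|_2=\Big(\frac12\sum_{k\ge1}k^2c_k^2\Big)^{1/2}.
\]
We write $\M_\tau=\{s\in\M:\tau(s)\le\tau\}$. For example, a rational signal of $\M$ with at most $n$ zeros and poles in total, all of modulus at least $1+1/n$, has $\tau(s)\le n^{3/2}$.

If $s\in\M_\tau$, the Cauchy--Schwarz inequality shows that $\log s$ is continuous on the closed disc and that
\begin{equation}\label{eqHolder}
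|\log s-c_0|\le2\tau,\qquad|\log s(\nu)-\log s(\nu')|\le9\tau|\nu-\nu'|^{1/2}.
\end{equation}

\begin{remark}
In full-band white noise, and for finite group delays, $d(f,g)$ is the limit of the usual Riemannian distances between the truncations of $f$ and $g$, measured among the signals of $\M$ with $n$ samples and no zero in the closed disc. Indeed, neither the dilation $s(z)\mapsto s(rz)$, $r<1$, nor truncation increases lengths. A dilated path remains zero-free after truncation at a large order. The end points can be rejoined by short segments, because $f$ and $g$ have absolutely convergent Taylor series and no zero in the closed disc.
\end{remark}

\section{General expressions of the Fisher--Rao distance}\label{sec4}

\subsection{The closed-form expression}

For $f,g\in\M$, we set $h=\log g-\log f$, so that $\Im h$ is the unwrapped phase difference. On $\T$ we define
\[
\mu=\max(|f|,|g|),\qquad\delta=\sqrt{|f|^2+|g|^2-2|f||g|\cos\big(\min(|\Im h|,\pi)\big)} .
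\]
Equation \eqref{eqD} then reads $D(f,g)=\|\delta\|_w$. At each frequency, $\delta$ is the classical distance of the Euclidean cone over the real line \cite[Section 3.6]{bbi}, with the magnitude as radius and the unwrapped phase as angle. Hence $D$ satisfies the triangle inequality.

We have $\delta=|f-g|$ where $|\Im h|\le\pi$, and $\delta=|f|+|g|$ elsewhere. Moreover,
\begin{equation}\label{eqDelta}
c\,\mu\min(1,|h|)\le\delta\le2\mu\min(1,|h|).
\end{equation}
To see this, exchange $f$ and $g$ if necessary so that $\Re h\le0$. Then $\delta=\mu|1-e^v|$, where $v$ is $h$ with its imaginary part clipped to $[-\pi,\pi]$. We have $\min(1,|v|)=\min(1,|h|)$. On the half-strip $\Re v\le0$, $|\Im v|\le\pi$, the ratio $|1-e^v|/\min(1,|v|)$ lies between $c$ and $2$.

\begin{proposition}\label{prLower}
For all $f,g\in\M$,
\[
\|f-g\|_w\le D(f,g)\le d(f,g).
\]
If $h$ is bounded, then $d(f,g)\le\|f\|_w+\|g\|_w$. If, in addition, $|\Im h|\le\pi$ on $\T$, then $d(f,g)=\|f-g\|_w$.
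\end{proposition}

\begin{proof}
The first inequality holds pointwise. For the second, suppose first that $w=1$, and take a path $s_\varsigma$ and $r<1$. The function $s_\varsigma(rz)$ is jointly continuous and zero-free for $\varsigma\in[0,1]$ and $|z|\le1$, and it is positive at $z=0$. Its logarithm is thus uniformly continuous. On a fine partition of $[0,1]$, consecutive dilated signals have phase differences below $\pi$, so $D$ equals the norm of their difference. Dilation is a contraction of $H^2$. By the triangle inequality, $D(f(r\cdot),g(r\cdot))$ is at most the length of the path. We let $r\to1$ and apply Fatou's lemma.

For a general weight, we multiply the path by the element of $\M$ of modulus $\sqrt{w+\epsilon}$, which leaves $h$ unchanged, and let $\epsilon\to0$.

If $h$ is bounded, we go from $f$ to $\epsilon f$ along a segment, follow $\epsilon fe^{\varsigma h}$, and go from $\epsilon g$ to $g$. The length tends to $\|f\|_w+\|g\|_w$ as $\epsilon\to0$.

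If also $|\Im h|\le\pi$ on $\T$, then $|\Im h|<\pi$ in the disc. The function $1-\varsigma+\varsigma e^h$ omits $]-\infty,0]$, so it is the square of a function with positive real part. The segment from $f$ to $g$ therefore lies in $\M$.
\end{proof}

\subsection{Fisher--Rao distance in a limited band}

\begin{theorem}\label{thBand}
If $\B\ne\T$ and $f,g\in\M$ have finite root-mean-square group delays, then $d(f,g)=D(f,g)$.
\end{theorem}

\begin{proof}
The function $h$ is continuous. For small $\epsilon>0$, let $h_\epsilon$ be $h$ with its imaginary part clipped to $[-\pi+\epsilon,\pi-\epsilon]$. Let $\chi$ be a smooth real function equal to $0$ on $]-\infty,-1]$ and to $1$ on $[1,\infty[$. On $\B$, set
\[
a_\varsigma=1-\varsigma+\varsigma e^{h_\epsilon},\qquad\varsigma_0=\frac1{1+e^{\Re h}},\qquad v_\varsigma=\log a_\varsigma+(h-h_\epsilon)\,\chi\Big(\frac{\varsigma-\varsigma_0}\epsilon\Big),
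\]
with the principal logarithm. Then $v_0=0$ and $v_1=h$. The difference $h-h_\epsilon$ is imaginary, and $|a_{\varsigma_0}|\le\epsilon$ wherever it is non-zero. Consequently,
\[
|\partial_\varsigma(fe^{v_\varsigma})|\le\delta+O(1)\,\mathbf 1_{\{|\varsigma-\varsigma_0|\le\epsilon\}},
\]
where $O(1)$ does not depend on $\epsilon$. Hence $\int_0^1\|\partial_\varsigma(fe^{v_\varsigma})\|_w\,d\varsigma\le D+O(\sqrt\epsilon)$.

The function $\partial_\varsigma v_\varsigma-h$ is continuous on $[0,1]\times\B$, symmetric, and of zero mean in $\varsigma$. The set $\B$ has empty interior and connected complement in the plane. By the theorems of Weierstrass and Mergelyan, this function is a uniform limit of polynomials $\pi_n(\varsigma,z)$. After symmetrising and subtracting the mean, we may assume that each $\pi_n$ has real coefficients and zero mean in $\varsigma$. Then
\[
\varsigma\mapsto f\exp\Big(\varsigma h+\int_0^\varsigma\pi_n(t,\cdot)\,dt\Big)
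\]
is a path in $\M$ from $f$ to $g$, and its length tends to the integral above. We let $\epsilon\to0$ and use Proposition \ref{prLower}.
\end{proof}

\begin{remark}
The paths in this proof may carry a very large energy outside $\B$. This is no longer free when every frequency is observed.
\end{remark}

\subsection{Fisher--Rao distance in the full band}

\begin{theorem}\label{thUpper}
Let $\B=\T$ and $\tau\ge2$. For all $f,g\in\M_\tau$,
\[
D(f,g)\le d(f,g)\le C\sqrt{\log(\kappa\tau)}\;D(f,g).
\]
\end{theorem}

At each frequency, we shall confine the logarithm of the signal to a suitable disc and move it along a hyperbolic geodesic of that disc. Such a geodesic lowers the magnitude before making a large turn in phase. The next lemma allows this to be done at all frequencies at once, while preserving analyticity. It is a form of the parametrisation of Adamyan, Arov and Krein \cite{aak}, and its proof is recalled in Appendix \ref{appA}. The use of such parametrisations for frequency-dependent disc constraints is classical; see Helton \cite{helton}.

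\begin{lemma}\label{lemAAK}
Let $\sigma^0\in L^\infty$ be symmetric, with $\|\sigma^0\|_\infty\le\beta<1$. There are symmetric functions $P,Q\in H^2$ and a number $k_0\in\,]0,\|P\|_2]$ such that
\begin{equation}\label{eqPQ}
|P|^2-|Q|^2=1\ \text{a.e.},\qquad\|P\|_2^2\le\frac1{1-\beta^2},\qquad P=k_0+\Pi_+\big(\overline{\sigma^0Q}\big),
\end{equation}
and such that the disc automorphisms $\mathcal T(\varphi)=(\bar P\varphi+\bar Q)/(Q\varphi+P)$ have the following property. Every symmetric $\sigma\in\sigma^0+H^\infty$ with $\|\sigma\|_\infty\le\beta$ equals $\mathcal T(\varphi)$ for a symmetric $\varphi\in H^\infty$ satisfying
\[
1-|\varphi|^2\ge\frac{1-\beta^2}{4|P|^2}\ \text{a.e.},\qquad\mathcal T(r\varphi)\in\sigma^0+H^\infty\quad(0\le r\le1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thUpper}]
We may assume that $f\ne g$. By \eqref{eqHolder}, $|h-h(0)|\le4\tau$. If $|h(0)|\ge5\tau$, then $|h|\ge1$ everywhere, and Proposition \ref{prLower} and \eqref{eqDelta} give $d\le\|f\|_w+\|g\|_w\le CD$. We can thus assume that $|h|\le9\tau$.

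\emph{Choice of the discs.} At each frequency, define a radius $R$ and a real centre $b$ by
\[
(R,b)=\begin{cases}(2|h|,\ 0)&\text{if }|h|\le1,\\ (4|h|^2,\ (\Re h)_++2-4|h|^2)&\text{if }|h|>1.\end{cases}
\]
Let $v\in\{0,h\}$. In the first case, $|v-b|\le R/2$. In the second case, $\Re(v-b)=R-a$ with $2\le a\le|h|+2\le R$, so that
\[
|v-b|^2\le(R-2)^2+R/4\le(R-1)^2 .
\]
In both cases, $|v-b|\le\beta R$ with $\beta=1-(18\tau)^{-2}$.

We also have $b+R\le(\Re h)_++2$ and $|f|e^{(\Re h)_+}=\mu$. With \eqref{eqDelta}, this gives
\begin{equation}\label{eqDisc}
|fe^v|\le e^2\mu\,e^{-(R-|v-b|)}\quad(v\in\mathbb C),\qquad\mu\min(1,R)\le C\delta .
\end{equation}

\emph{Construction of the path.} Since $h$ is a non-zero element of $H^\infty$, $\log R$ is integrable. Let $\Omega\in\M$ have modulus $R$, and set $\sigma^0=-b/\Omega$ and $\sigma^1=(h-b)/\Omega$. These functions are symmetric and bounded by $\beta$, and $\sigma^1-\sigma^0\in H^\infty$ by Smirnov's theorem. Apply Lemma \ref{lemAAK}, and let $\varphi$ be the parameter of either $\sigma^0$ or $\sigma^1$. For $t\ge0$, define
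\begin{equation}\label{eqPath}
\sigma_t=\mathcal T(\varphi\tanh t),\qquad s_t=f\exp(b+\Omega\sigma_t).
\end{equation}
The exponent equals $\Omega(\sigma_t-\sigma^0)$, which is symmetric and belongs to $H^\infty$. Hence $s_t\in\M$. As $t\to\infty$, $s_t$ tends to $f$ or to $g$, according to the choice of $\varphi$. The signal at $t=0$ is the same for both choices. It remains to bound the lengths of these two curves.

\emph{Estimates at a fixed frequency.} Let $\ell_t=|\partial_ts_t|$. By \eqref{eqDisc},
\begin{equation}\label{eqSpeed}
\ell_t\le e^2\mu R\,e^{-R(1-|\sigma_t|)}|\partial_t\sigma_t| .
\end{equation}
The point $\sigma_t$ moves monotonically along a hyperbolic geodesic of the unit disc. Such a geodesic has Euclidean length at most $2$. At arc length $l$ from its nearer end, $1-|\sigma_t|\ge l/2$ (Appendix \ref{appA}). Therefore,
\begin{equation}\label{eqVar}
\int_0^\infty\ell_t\,dt\le2e^2\mu\int_0^1Re^{-Rl/2}\,dl\le C\mu\min(1,R)\le C\delta .
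\end{equation}
Automorphisms preserve the hyperbolic metric, so $|\partial_t\sigma_t|=(1-|\sigma_t|^2)\upsilon_t$, where
\[
\upsilon_t=\frac{|\varphi|(1-\tanh^2t)}{1-|\varphi|^2\tanh^2t}\le\min\Big(1,\frac{4e^{-2t}}{1-|\varphi|^2}\Big)\le\min\big(1,C\tau|P|e^{-t}\big).
\]
The last step uses Lemma \ref{lemAAK} and $\min(1,x)\le\sqrt x$. Since $xe^{-x}\le\min(1,R)$ for $0\le x\le R$, equation \eqref{eqSpeed} yields
\begin{equation}\label{eqSup}
\ell_t\le C\delta\min\big(1,\tau|P|e^{-t}\big).
\end{equation}

\emph{A weighted bound for $P$.} By \eqref{eqPQ}, $\|P\|_2\le C\tau$. We claim that
\begin{equation}\label{eqdP}
\|\delta P\|_2\le C\tau^3\|\delta\|_2 .
\end{equation}
The function $\sigma^0$ vanishes outside $\{|h|>1\}$. By \eqref{eqHolder}, this set is at distance at least $c\tau^{-2}$ from $\{|h|\le1/2\}$. Writing $\Pi_+$ in \eqref{eqPQ} as a Cauchy integral, we obtain $|P|\le C\tau^2\|P\|_2$ on $\{|h|\le1/2\}$.

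Next, take $\nu$ with $|h(\nu)|>1/2$. On an interval of length $c\tau^{-2}$ around $\nu$, \eqref{eqHolder} gives $|h|\ge1/4$ and $\mu\ge c\mu(\nu)$. Thus $\delta\ge c\delta(\nu)$ on this interval, and $\delta(\nu)\le C\tau\|\delta\|_2$. The two estimates prove \eqref{eqdP}.

\emph{Length of the path.} Equations \eqref{eqVar} and \eqref{eqSup} imply that $\int_0^\infty\ell_t^2\,dt\le C\delta^2$. We use the Cauchy--Schwarz inequality on $[0,t_0]$, and \eqref{eqSup} and \eqref{eqdP} on $[t_0,\infty[$. This gives
\[
\int_0^\infty\|\ell_t\|_w\,dt\le C\sqrt{t_0}\,D+C\sqrt\kappa\,\tau^4e^{-t_0}D .
\]
The choice $t_0=4\log(\kappa\tau)$ completes the proof.
\end{proof}

\section{Evaluation of the Fisher--Rao distance}\label{sec5}

\subsection{Asymptotic behaviour for large group delays}

By \eqref{eqVar}, each frequency travels a distance at most $C\delta$ along the path \eqref{eqPath}. The logarithmic factor appears because different frequencies may move at different times. The next theorem shows that, in the worst case, no other path avoids this factor.

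\begin{theorem}\label{thSharp}
In full-band white noise, for every $\tau\ge2$,
\[
c\sqrt{\log\tau}\ \le\ \sup_{f,g\in\M_\tau,\ f\ne g}\ \frac{d(f,g)}{D(f,g)}\ \le\ C\sqrt{\log\tau}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thUpper}. For every sufficiently large integer $N$, Appendix \ref{appB} constructs $f,g\in\M$ with
\begin{equation}\label{eqEx}
\max(\tau(f),\tau(g))\le e^{CN},\qquad D(f,g)\le C\sqrt N,
\end{equation}
and Appendix \ref{appC} proves that $d(f,g)\ge cN$. For large $\tau$, we take $N=\lfloor c\log\tau\rfloor$. For bounded $\tau$, the inequality $d\ge D$ suffices.
\end{proof}

\subsection{Two particular classes of signals}

The group delay plays no part when one magnitude spectrum is bounded by a fixed multiple of the other. The proof uses a standard analytic cut-off.

\begin{proposition}
Let $f,g\in\M$ have finite root-mean-square group delays. If $|g|\le e^\Delta|f|$ on $\T$, with $\Delta\ge1$, then $d(f,g)\le C\Delta\,D(f,g)$.
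\end{proposition}

\begin{proof}
Set $\Psi=(1-h/(2\Delta))^{-1}$. Since $\Re(1/\Psi)\ge1/2$, we have $\Re\Psi>0$ and $|\Psi-1|\le1$. The identity $h\Psi=2\Delta(\Psi-1)$ then gives $|\Psi-1|\le\min(1,|h|)$. Follow the segment from $f$ to $f\Psi$, the path $f\Psi e^{\varsigma h}$, and the segment from $g\Psi$ to $g$. All three lie in $\M$. Their pointwise speeds are at most $2\Delta\mu\min(1,|h|)$, and \eqref{eqDelta} applies.
\end{proof}

Signals of finite duration may have zeros on $\T$, and hence an infinite value of $\tau$. They satisfy the following bound.

\begin{proposition}
In full-band white noise, let $f\ne g$ in $\M$ be polynomials of degree at most $n$, with $n\ge1$. Set $E=\|f\|_2+\|g\|_2$ and $D=D(f,g)$. Then
\[
D\le d(f,g)\le C\sqrt{\log(2nE/D)}\;D .
\]
\end{proposition}

\begin{proof}
Since $D\le E$, the number $r=1-D/(2nE)$ lies in $[1/2,1[$. The paths $f(tz)$ and $g(tz)$, $r\le t\le1$, have total length at most $nE(1-r)=D/2$. Hence $D(f(r\cdot),g(r\cdot))\le3D/2$. Both dilated signals have group delay at most $n/(1-r)=2n^2E/D$, and we apply Theorem \ref{thUpper} to them.
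\end{proof}

\subsection{Comparison with the Mahalanobis distance}

For a known magnitude spectrum, the formulas of \cite{florin} and the inequalities $2x^2/\pi^2\le1-\cos x\le x^2/2$ on $[-\pi,\pi]$ show that the Fisher--Rao distance is at most $\pi/2$ times the Mahalanobis distance. The minimum-phase constraint can have a much larger effect.

\begin{proposition}
In full-band white noise, let $k\ge1$ be an integer. For large $n$, there are $f_n,g_n\in\M_{2n}$ such that $\|f_n\|_2=1$ and $\|f_n-g_n\|_2=O(n^{-k})$, while $D(f_n,g_n)$ and $d(f_n,g_n)$ both tend to $2$.
\end{proposition}

\begin{proof}
By Hermite interpolation, choose a symmetric polynomial $h$ with $h(z)=\pm2\pi\imath+O(|z\mp\imath|^{2k})$. Let $f_n$ be $e^{-nz^2}$ normalised to unit energy, and let $g_n=f_ne^h$. Both group delays are $\sqrt2\,n+O(1)$.

The density $|f_n|^2$ is proportional to $\exp(-2n\cos4\pi\nu)$. It concentrates at $\nu=\pm1/4$, with Gaussian tails of width of order $n^{-1/2}$. Since $e^h-1$ vanishes to order $2k$ at these points, $\|f_n-g_n\|_2=O(n^{-k})$. In a fixed neighbourhood of them, $|\Im h|>\pi$ and $\delta=|f_n|+|g_n|$. Thus $D\to2$, and Proposition \ref{prLower} gives $d\to2$.
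\end{proof}

\section{Conclusion}

We studied the Fisher--Rao distance between real minimum-phase signals with a positive first sample and finite root-mean-square group delays, in Gaussian noise whose spectrum is bounded above and below. The closed form \eqref{eqD} is exact when an interval of frequencies is unobserved. In full-band white noise it is accurate within a factor of order $\sqrt{\log\tau}$, and this order cannot be improved.

The formula describes the effect of the constraint. The Mahalanobis distance depends on the phase only modulo $2\pi$. On the minimum-phase manifold, a full turn of phase costs as much as a change of sign. Two signals with almost identical waveforms can therefore be almost as far apart as their energies allow.

We did not obtain an exact formula for all pairs in the full band, and we did not optimise the constants or the dependence on $\kappa$. The upper bounds use paths of unrestricted duration, so they do not apply to models of fixed order. Multichannel signals, for which no scalar unwrapped phase describes the whole spectrum, remain to be studied.

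\appendix

\section{Parametrisation of the analytic functions with values in prescribed discs}\label{appA}

\begin{proof}[Proof of Lemma \ref{lemAAK}]
The Hankel operator $Hv=\Pi_-(\sigma^0v)$ on $H^2$ has norm at most $\beta$. It is unchanged when $\sigma^0$ is replaced by $\sigma$. For $k_0>0$, define
\[
P=k_0(I-H^*H)^{-1}1,\qquad\bar Q=HP .
\]
These functions are symmetric, $Q(0)=0$, $\|Q\|_2\le\beta\|P\|_2$ and $k_0\le\|P\|_2$. The last equation of \eqref{eqPQ} holds for $\sigma^0$ and for $\sigma$. Consequently,
\[
U=\sigma P-\bar Q\in H^2,\qquad V=\bar P-\sigma Q\in H^2,\qquad V(0)=k_0 .
\]
The function $PV+QU=|P|^2-|Q|^2$ belongs to $H^1$ and is real on $\T$, so it is constant. Its value is $k_0P(0)=k_0^2\langle(I-H^*H)^{-1}1,1\rangle>0$. We choose $k_0$ to make it equal to $1$, and \eqref{eqPQ} follows.

We have $\Re(PV)\ge|P|^2-|P||Q|>0$, so $P$ and $V$ are outer. A direct calculation gives
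\[
|V|^2-|U|^2=1-|\sigma|^2,\qquad\bar PU+\bar QV=\sigma .
\]
Hence $\varphi=U/V$ lies in the unit ball of $H^\infty$, and $\mathcal T(\varphi)=\sigma$. The lower bound on $1-|\varphi|^2$ follows from $|V|\le2|P|$. Finally,
\[
\sigma-\mathcal T(r\varphi)=\frac{(1-r)U}{P\,(1+r\varphi Q/P)} .
\]
The function $\varphi Q/P$ lies in the unit ball of $H^\infty$ and vanishes at $0$, so the denominator is outer. The left-hand side is bounded, and it belongs to $H^\infty$ by Smirnov's theorem.
\end{proof}

We now verify the properties of geodesics used in \eqref{eqVar}. They are clear for a diameter. Any other geodesic is a circular arc of half-angle $\alpha\in\,]0,\pi/2[$ and radius $\cot\alpha$, so its length is at most $2$. At angle $\vartheta\in[0,\alpha]$ from its midpoint, $l=(\alpha-\vartheta)\cot\alpha$. The concavity of the cosine gives
\[
2(1-|\sigma|)\ge1-|\sigma|^2=\frac{2\cot\alpha\,(\cos\vartheta-\cos\alpha)}{\sin\alpha}\ge\frac{2\tan(\alpha/2)}\alpha\,l\ge l .
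\]

\section{Construction of the signals of Theorem \ref{thSharp}}\label{appB}

We use the variable $p=(1+z)/(1-z)$, which maps the disc onto $\Re p>0$ and $\T$ onto the line $p=\imath x$. For $y>0$, an expression such as $q(y)$ denotes the value at $p=y$. The harmonic measure of this point is
\[
d\omega_y=\frac{y\,dx}{\pi(x^2+y^2)},\qquad\text{with }d\omega_1=d\nu .
\]
We set
\[
Y=4^N,\qquad M=4N,\qquad\epsilon=e^{-AN},\qquad G=\bigcup_{j=1}^N\big\{x:|x|\in4^j[1-\epsilon,1+\epsilon]\big\},
\]
where $A\ge10$ is an absolute constant, fixed in Section \ref{appB2}. The constants appearing before that choice do not depend on $A$. A quantity is called \emph{moderate} if its modulus is at most $\epsilon^{-C}$. Lipschitz constants refer to the circle $\T$.

\subsection{An auxiliary analytic function}

\begin{lemma}\label{lemq}
There is a bounded $q\in\M$, continuous on $\T$, with the following properties.
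\begin{enumerate}
\item[(a)] On $G^c$, $q$ is real and $0\le q\le1$. For $1\le y\le Y$, the function $m_y=y\,q\,p^2/(p^2-y^2)$ satisfies $0\le m_y\le C$ on $G^c$, and $\int_{G^c}m_y\,d\omega_y\ge c$.
\item[(b)] $\int|q|^{-1/4}d\omega_1\le C^N$.
\item[(c)] The supremum norm and the Lipschitz constant of $\max(\log|q|,\log\epsilon)$ are moderate.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_\epsilon$ be a probability density supported in $[1-\epsilon,1+\epsilon]$, obtained by rescaling a fixed smooth density. Define
\[
\phi(p)=\frac\pi4\int\frac p{p-\imath a}\,\chi_\epsilon(a)\,da,\qquad\phi_j(p)=\phi(4^{-j}p),\qquad\phi_{-j}(p)=\overline{\phi_j(\bar p)}\quad(1\le j\le N),
\]
\[
q=\prod_{1\le|j|\le N}\cos^2\phi_j .
\]
Up to an additive constant, $\phi$ is the Cauchy transform of a smooth function at scale $\epsilon$. It is smooth up to the boundary, with $|\phi|\le C/\epsilon$ and $(1+|p|^2)|\phi'|\le C/\epsilon^2$. Also, $\Im\phi>0$ for $\Re p>0$. The identity
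\begin{equation}\label{eqCos}
\cos\phi=\tfrac12e^{-\imath\phi}(1+e^{2\imath\phi})
\end{equation}
shows that $\cos\phi$ is bounded and outer. Thus $q$ is bounded, outer and symmetric, and $q(1)>0$.

For $|x-1|>\epsilon$, the value $\phi(\imath x)=\frac\pi4\int\frac x{x-a}\chi_\epsilon(a)\,da$ is real. It is $O(|x|)$ near $0$ and $\pi/4+O(1/|x|)$ near infinity. For $x\notin\,]5/8,9/4[$, it satisfies $|\phi(\imath x)|\le0.46\,\pi$. The intervals $\pm4^j\,]5/8,9/4[$ are disjoint. Hence:
\begin{equation}\label{eqOne}
\text{at each boundary point, all the $2N$ cosines except at most one lie in }[c,1].
\end{equation}

(a) On $G^c$, every $\phi_j$ is real, so $0\le q\le1$. The product $\cos^2\phi_j\cos^2\phi_{-j}$ equals $\frac14(1+O(4^j/|x|))$ for $|x|\ge4^{j+1}$, and $1+O(|x|/4^j)$ for $|x|\le4^{j-1}$. These errors are summable in $j$. With \eqref{eqOne}, we obtain
\[
q\le C\Big(\frac1{1+|x|}+\frac1Y\Big)\ \text{ on }G^c,\qquad q\ge c\,4^{-j}\ \text{ on }4^j[9/4,5/2]\quad(0\le j\le N).
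\]
On the boundary, $m_y=y\,q\,x^2/(x^2+y^2)$. The first inequality gives $m_y\le C$. The second, with $4^j\le y<4^{j+1}$, gives the lower bound on the integral.

(b) For $j\ge1$, the function $F=1/(1+e^{2\imath\phi_j})$ has positive real part. Since $|\phi_j(1)|\le\pi/4$, we have $|F(1)|\le1$. Therefore,
\[
\int|F|^{1/2}d\omega_1\le\sqrt2\int\Re F^{1/2}\,d\omega_1\le\sqrt2 .
\]
By \eqref{eqCos} and symmetry, $\int|\cos\phi_{\pm j}|^{-1/2}d\omega_1\le2$. By \eqref{eqOne}, $|q|^{-1/4}\le C^N\sum_j|\cos\phi_j|^{-1/2}$, and (b) follows.

(c) By \eqref{eqOne}, $\log|q|\le C/\epsilon$, and every cosine has modulus at least $c\sqrt\epsilon$ on the set $\{|q|\ge\epsilon\}$. On this set, $(1+x^2)|q'/q|\le2(1+x^2)\sum_j|\phi_j'||\tan\phi_j|$ is moderate. This proves the Lipschitz bound.
\end{proof}

\subsection{The logarithm of the ratio of the signals}\label{appB2}

Let $\xi(x)$ be the even piecewise linear function that equals $\epsilon^{-1/2}$ on $G$ and decreases to $0$ at the ends of the concentric intervals of double length. Its Lipschitz constant is moderate, and $\int\xi\,d\omega_1\le C\epsilon^{1/2}$.

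By Lemma \ref{lemq}(c) and Jackson's theorem, there is a symmetric polynomial $\Lambda(z)$, with moderate degree and coefficients, whose real part $\lambda$ on $\T$ satisfies
\[
0\le\lambda-\max(\log|q|,\log\epsilon)-\xi\le\epsilon .
\]
The function $Z=qe^{-\Lambda}$ belongs to $\M$, and $|Z|\le1$. Moreover,
\begin{equation}\label{eqZG}
|Z|\le\exp(-\epsilon^{-1/2})\quad\text{and}\quad e^{-\lambda}\le\epsilon^{-1}\exp(-\epsilon^{-1/2})\qquad\text{on }G .
\end{equation}
Since $(\log t)_+\le4t^{1/4}$, Lemma \ref{lemq}(b) gives
\[
\int|1-Z|^2d\omega_1\le2(1-Z(1))\le-2\log Z(1)=2\int(\lambda-\log|q|)\,d\omega_1\le C^N\epsilon^{1/4}.
\]
We define
\[
u=\frac{Me^{-\Lambda}}{1+p}=\frac M2(1-z)e^{-\Lambda},\qquad\text{so that}\qquad qu=\frac{MZ}{1+p}.
\]
On $\T$, $|u|\le Me^{-\lambda}\le M/\epsilon$. For $1\le y\le Y$, we have $y\,d\omega_y\le Y^2d\omega_1$. We can therefore fix $A$ so that, for all $N$ and all such $y$,
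\[
\int y\,\Big|qu-\frac M{1+p}\Big|\,d\omega_y\le1 .
\]
The function $M/(1+p)$ has positive real part, and $q\ge0$ on $G^c$. It follows that
\begin{equation}\label{eqqu}
y\,q(y)u(y)\ge\frac M2-1,\qquad\int_{G^c}y\,q\,(\Re u)_-\,d\omega_y\le1\qquad(1\le y\le Y).
\end{equation}

\subsection{The two signals}

Set $W=\sum_{j=0}^Nd\omega_{4^j}/d\omega_1$. Then
\begin{equation}\label{eqW}
W\ge1,\qquad\int W\,d\omega_1=N+1,\qquad d\omega_y\le4W\,d\omega_1\quad(1\le y\le Y).
\end{equation}
The functions $\log W$, $u$ and $\lambda$ have moderate supremum norms and Lipschitz constants. Hence there is a symmetric polynomial $L(z)$, with moderate degree and coefficients, such that
\begin{equation}\label{eqL}
\Big|\Re L-\Big(\tfrac12\log W-(\Re u)_-+(\lambda-\log M)_+\Big)\Big|\le1\qquad\text{on }\T .
\end{equation}
Take $\eta=\epsilon^{C}$ with $C$ so large that the $z$-derivatives of $L$, $\Lambda$ and $u$ are bounded by $1/\eta$ on $|z|\le1+\eta$. In the variable $z$, the signals are
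\[
f(z)=e^{L((1+\eta)z)},\qquad g(z)=e^{(L-u)((1+\eta)z)} .
\]
They belong to $\M$, and their group delays are at most $4/\eta\le e^{CN}$.

For $z\in\T$, the values of $L$, $\Lambda$ and $u$ at $(1+\eta)z$ differ by at most $1$ from their values at $z$. For the pair $f,g$, equation \eqref{eqL} thus gives
\[
\mu\le C\sqrt W\max(1,e^\lambda/M),\qquad|h|\le CMe^{-\lambda}.
\]
By \eqref{eqDelta}, $\delta\le C\sqrt W$. With \eqref{eqW}, this proves \eqref{eqEx}.

\section{Length of the paths joining the two signals}\label{appC}

We prove that every path in $\M$ from $f$ to $g$ has length at least $cN$, for large $N$. The proof uses a functional that must increase by an amount of order $N$ along the path, but increases by at most $4$ on a short piece.

\subsection{Preliminary estimates}

We may assume that the length is at most $N$. Replacing $z$ by $z/(1+\eta)$ gives a path $s_\varsigma$, of no greater length, from $s_0=e^L$ to $s_1=e^{L-u}$. Its signals are analytic and zero-free beyond $\T$. The Cauchy--Schwarz inequality applied to the Taylor series gives $|s_\varsigma-s_0|\le CN\eta^{-1/2}$ on $\T$. Set
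\[
u_\varsigma=\log s_0-\log s_\varsigma,\qquad F_\varsigma=|s_\varsigma|/\sqrt W .
\]
Then $u_\varsigma$ is continuous in $\varsigma$, $u_0=0$ and $u_1=u$. By \eqref{eqL},
\begin{equation}\label{eqRe}
\Re u_\varsigma\ge-1-(\Re u)_--\log F_\varsigma .
\end{equation}

On $G$, equations \eqref{eqZG} and \eqref{eqL} give $|u|\le1$ and $|s_0|\ge e^{\lambda-2}/M$ for large $N$. Thus $|s_\varsigma/s_0-1|\le CNM\eta^{-1/2}e^{-\lambda}\le1/2$ there. By continuity in $\varsigma$, $-u_\varsigma$ is the principal logarithm of this ratio. Using \eqref{eqZG} again, we obtain, for large $N$,
\begin{equation}\label{eqG}
Y|qu_\varsigma|\le CYNM\eta^{-1/2}|Z|\le1\qquad\text{on }G .
\end{equation}

Define the real quantities
\[
\theta_\varsigma(y)=y\,q(y)u_\varsigma(y)=\int y\,\Re(qu_\varsigma)\,d\omega_y,\qquad\Phi(\varsigma)=\min_{1\le y\le Y}\big(\theta_\varsigma(y)-\log y\big).
\]
By \eqref{eqqu},
\begin{equation}\label{eqEnds}
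\Phi(0)=-N\log4,\qquad\Phi(1)\ge2N-1-N\log4\ge0 .
\end{equation}

On $G^c$, we have $0\le q\le1$ and $\lambda\le\xi+\epsilon$. Hence $F_0\le e^{1+\xi}$ and
\[
(\log F_\varsigma)_+\le1+\xi+\log(1+|s_\varsigma-s_0|).
\]
Equations \eqref{eqqu}, \eqref{eqRe} and \eqref{eqG}, with Jensen's inequality, now give
\begin{equation}\label{eqLeft}
\theta_\varsigma(1)\ge-C-\log(1+N)>-N/2 .
\end{equation}

\subsection{Variation of $\Phi$ on a short piece of the path}

\begin{lemma}\label{lemStep}
There is an absolute constant $\alpha>0$ with the following property. If $\Phi(\varsigma)\le-N/2$ and $D(s_\varsigma,s_{\varsigma'})\le\alpha$, then $\Phi(\varsigma')\le\Phi(\varsigma)+4$.
\end{lemma}

\begin{proof}
Let $y$ attain the minimum defining $\Phi(\varsigma)$, and write $m=m_y$. Unless otherwise indicated, integrals are taken with respect to $\omega_y$.

\emph{The signal is not small at scale $y$.} By \eqref{eqLeft}, $y>1$. Minimality therefore implies $y\theta_\varsigma'(y)\le1$, including when $y=Y$. Differentiating the Poisson kernel gives
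\[
y\theta_\varsigma'(y)=2\int\Re(mu_\varsigma).
\]
By \eqref{eqG}, $\int_{G^c}m\Re u_\varsigma\le3/2$. With \eqref{eqRe}, \eqref{eqqu} and Lemma \ref{lemq}(a), we deduce that
\begin{equation}\label{eqF}
\int_{G^c}m\log F_\varsigma\ge-C .
\end{equation}

Let $\delta$ be the pointwise distance associated with the pair $s_\varsigma,s_{\varsigma'}$, and define
\[
\varrho=\alpha+\delta/\sqrt W,\qquad X=\log(F_\varsigma/\varrho),\qquad\Gamma=\int_{G^c}X_+ .
\]
By \eqref{eqW}, $\int\varrho\le3\alpha$. Since $0\le\log(\varrho/\alpha)\le\varrho/\alpha$, equation \eqref{eqF} and Lemma \ref{lemq}(a) give
\[
\int_{G^c}mX\ge c\log(1/\alpha)-C .
\]
We also have $\int_{G^c}mX_+\le C\Gamma$. By choosing $\alpha$ small, we can thus make $\Gamma$ exceed any prescribed absolute constant, in particular $1$, and ensure that
\begin{equation}\label{eqXm}
\int_{G^c}mX_-\le C\Gamma .
\end{equation}

\emph{Boundary estimates for the increment.} Set $v=u_{\varsigma'}-u_\varsigma$ and $K=mv$. By the definition of $X$, we have $|s_{\varsigma'}-s_\varsigma|\le\delta\le e^{-X}|s_\varsigma|$. It follows that
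\[
\Re v\ge-\log(1+e^{-X})\ge-1-X_- .
\]
By \eqref{eqDelta}, $\min(1,|v|)\le Ce^{-X_+}$, and hence $|v|\le Ce^{-X_+}(1+|v|)$. On $G^c$ we have $0\le m\le C$, and on $G$ we have $|K|\le2$ by \eqref{eqG}. With \eqref{eqXm}, these facts yield
\begin{equation}\label{eqK}
\int(\Re K)_-\le C\Gamma,\qquad\log|K|\le C-\mathbf 1_{G^c}X_++\log(1+|K|)\quad\text{on the boundary}.
\end{equation}

\emph{Interior estimate for the increment.} In the disc variable $\zeta=(p-y)/(p+y)$, the measure $\omega_y$ is normalised arc length, and $p^2/(p^2-y^2)=(1+\zeta)^2/(4\zeta)$. Thus $\zeta K=a_0+a_1\zeta+\cdots$ is bounded and analytic, with real coefficients, and
\[
4a_0=\theta_{\varsigma'}(y)-\theta_\varsigma(y).
\]
Put $a=|a_0|+|a_1|$. The function $K-a_0(\zeta^{-1}-\zeta)$ is bounded and analytic. It equals $a_1$ at $0$ and has the same real part as $K$ on the circle. Therefore,
\[
\int|\Re K|=a_1+2\int(\Re K)_-\le a+C\Gamma .
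\]
Kolmogorov's inequality, applied to the same function, gives $\int|K|^{1/2}\le C(a+\Gamma)^{1/2}$.

For $|\zeta|=1/2$, the Poisson kernel lies between $1/3$ and $3$. The subharmonicity of $\log|\zeta K|$, equation \eqref{eqK} and Jensen's inequality then give
\[
\log|\zeta K(\zeta)|\le C-\frac\Gamma3+2\log\Big(3\int(1+|K|)^{1/2}\Big)\le C-\frac\Gamma3+\log(a+\Gamma).
\]
By Cauchy's estimates, $a\le Ce^{-\Gamma/3}(a+\Gamma)$. When $\Gamma$ exceeds a suitable absolute constant, this forces $a\le1$. Finally,
\[
\Phi(\varsigma')\le\theta_{\varsigma'}(y)-\log y=\Phi(\varsigma)+4a_0\le\Phi(\varsigma)+4 .\qedhere
\]
\end{proof}

\subsection{End of the proof}

Let $\ell$ be the length of the path, and cut the path into at most $1+\ell/\alpha$ pieces of length at most $\alpha$. By Proposition \ref{prLower}, the end points of each piece satisfy $D\le\alpha$. By Lemma \ref{lemStep}, $\Phi$ increases by at most $4$ from one end point to the next, until it first exceeds $-N/2$. By \eqref{eqEnds}, there are at least $(\log4-1/2)N/4\ge N/5$ pieces. Hence $\ell\ge\alpha(N/5-1)$, and $d(f,g)\ge cN$ for large $N$. \qed

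\end{document}
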